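# Neural Network Wave Functions: Optimization and Global Convergence to the Ground State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Monte Carlo computes quantum ground states by minimizing a Rayleigh quotient over a neural network. Every excited state is a critical point of this objective, so stationarity of the trained network does not identify the ground state. We prove that continuous-time gradient descent on a wide, randomly initialized network with linear readout comes arbitrarily close to the ground-state energy. The result holds for every self-adjoint operator that is bounded below, including fermionic Coulomb Hamiltonians on the whole space. It needs no spectral gap for the operator or the network kernel, no warm start and no injected noise. The training time and the width are polynomial in the inverse accuracy and in the kernel norm of a trial state. The proof constructs an indefinite quadratic form that increases along pairs of training trajectories. This form shows that the initial conditions which linger near excited states have exponentially small probability.

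## 1 Introduction

Let $H$ be a self-adjoint operator that is bounded below. The task is to compute $E_0=\inf\operatorname{spec}H$ by minimizing the energy
$$\mathcal E(\psi)=\frac{\langle\psi,H\psi\rangle}{\langle\psi,\psi\rangle}.\tag{1.1}$$
Adding a constant to $H$ changes no gradient, so we assume $H\ge1$. The adjoint state $\hat\psi$ associated with $\psi$ solves
$$H\hat\psi=(H-\mathcal E(\psi))\psi .\tag{1.2}$$

The wave function is modeled by a network with $N$ units,
$$\psi^N(\theta)=\frac1{\sqrt N}\sum_{i=1}^Nc^i\varphi(\omega^i),\qquad \theta^i=(c^i,\omega^i)\in\mathbb R\times\mathbb R^q.\tag{1.3}$$
A unit $\varphi(\omega)$ may be a single neuron or, for fermions, a Slater determinant of neurons. The prefactor has no effect on the energy. All parameters start as independent standard Gaussians, and all are trained by
$$\dot\theta_t=-\nabla J(\theta_t),\qquad J(\theta)=\mathcal E(\psi^N(\theta)).\tag{1.4}$$

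Write $J^N_t$ for the energy at time $t$. We show that for all $\epsilon,\delta\in(0,1)$ there are $T$ and $N_0$ with
$$\sup_{t\ge T,\ N\ge N_0}\mathbb P\big[J^N_t>E_0+\epsilon\big]\le\delta ,$$
and we give polynomial bounds on $T$ and $N_0$.

The starting point is the analysis of PDE-constrained training by Sirignano, MacArt and Spiliopoulos [1]. There, a wide network acts on an adjoint state through a fixed compact kernel, whose eigenvalues accumulate at zero. Injectivity of the kernel replaces the missing spectral gap, and only finitely many modes matter at a given accuracy. Monotonicity of the objective then extends one good time to all later times. This approach has since reached nonlinear equations with least-squares objectives [2, 3]. For (1.1) it meets a new obstacle: the adjoint state vanishes at *every* eigenfunction.

Our argument has three steps.

1. We bound the motion of the parameters, so that the Jacobian of a wide network stays near a fixed operator. Training then resembles a linear system $\theta'=M(E)\theta$, where the matrix $M(E)$ decreases with the current energy $E$.
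2. We compare two trajectories using a quadratic form built from a shifted inverse of $M(E)$. The nonlinear coupling between the trajectories is offset by the energy they dissipate.
3. We deduce that the slow initial conditions lie in a subexponential number of exponentially thin sets.

The second and third steps are new.

### 1.1 Applications and Earlier Work

Neural wave functions were introduced for spin systems in [4] and are now among the most accurate methods for electronic structure [5, 6]. The same objective underlies the deep Ritz method for eigenvalue problems [7]. The review [8] identifies the optimization error as a central open problem for deep learning PDE solvers.

For variational Monte Carlo, convergence to stationary points is proved in [9], and escape to approximate second-order stationary or low-variance points is studied in [10]. Generalization bounds for exact minimizers appear in [11]. Dus and Ehrlacher [12] analyze infinitely wide two-layer networks and show that, if training converges, its limit is some eigenfunction. Closest to our regime, [13] studies lazy training of neural quantum states in problems whose dynamics can be understood in detail, and finds power-law convergence. To our knowledge, no earlier result gives a finite-width, finite-time guarantee from random initialization for general Hamiltonians.

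General results on saddle points do not supply such a guarantee. Random initialization avoids strict saddles almost surely [14], but the escape can take exponential time [15]. The polynomial bounds of [16] rely on repeated random perturbations.

Even for a linear model, (1.4) is a preconditioned eigensolver whose preconditioner is arbitrarily ill-conditioned and does not commute with $H$. The rates we know for reaching the lowest eigenvalue with such methods require a suitable starting vector [17, 18] or commuting matrices [19]. Theorem 2.6 removes both requirements for the continuous-time method.

We also use three known techniques: linearization of wide networks [20, 21], comparison of two trajectories to show that a trapped set is thin [16], and indefinite Lyapunov forms from hyperbolic dynamics [22].

### 1.2 Organization of the Article

The theorems are stated in Section 2, and Section 3 applies them to molecules, spin systems and matrix pencils. Section 4 gives a priori bounds. Section 5 compares pairs of trajectories, and Section 6 turns the comparison into a probability estimate. Section 7 proves global convergence for the network. Section 8 lists open questions.

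## 2 Main Results

**Assumption 2.1.** $\mathcal H$ is a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $H\ge1$ is self-adjoint on $\mathcal H$.

Let $V$ be the domain of $H^{1/2}$, with inner product $\langle u,v\rangle_V=\langle H^{1/2}u,H^{1/2}v\rangle$. Then $\|u\|\le\|u\|_V$ and $\mathcal E(u)=\|u\|_V^2/\|u\|^2$. Operator norms, Hilbert–Schmidt norms and adjoints of maps into $V$ refer to $\langle\cdot,\cdot\rangle_V$. Euclidean norms are written $|\cdot|$.

**Assumption 2.2.**

- The map $\varphi:\mathbb R^q\to V$ is $C^2$. For some $b\ge1$ and $p\ge0$, it satisfies $\|D^j\varphi(\omega)\|_V\le b(1+|\omega|)^p$ for $j=0,1,2$.
- It is normalized by $\mathbb E\|\varphi(\omega)\|^2=1$ for standard Gaussian $\omega$.
- The initial parameter $\theta_0$ is standard Gaussian.

**Assumption 2.3.** The span of $\{\varphi(\omega):\omega\in\mathbb R^q\}$ is dense in $V$.

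The flow (1.4) is defined where the wave function is nonzero, and $J$ is nonincreasing along it. If its maximal interval of existence is bounded, we extend $J_t$ by its limiting value.

**Theorem 2.4.** *Under Assumptions 2.1–2.3, for all $\epsilon,\delta\in(0,1)$ there are $T$ and $N_0$ such that*
$$\sup_{t\ge T,\ N\ge N_0}\mathbb P\big[J^N_t>E_0+\epsilon\big]\le\delta .$$

If $E_0$ is separated from the rest of the spectrum by a gap $\Gamma$, the spectral theorem also gives convergence of the state. On the good event, the normalized wave function has squared distance at most $\epsilon/\Gamma$ from the ground eigenspace.

For the quantitative version, put $f(\vartheta)=c\varphi(\omega)$ for $\vartheta=(c,\omega)$. We say that $u\in V$ has *kernel norm at most $R$* if, for standard Gaussian $\vartheta$,
$$u=\mathbb E[Df(\vartheta)a(\vartheta)]\quad\text{for some }a\text{ with }\mathbb E|a(\vartheta)|^2\le R^2.\tag{2.1}$$
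This is the norm associated with the neural tangent kernel $\mathbb E[Df\,Df^*]$. The kernel is trace class, so it has no spectral gap when $V$ is infinite-dimensional.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon,\delta\in(0,1)$. Let $u$ satisfy $\|u\|=1$ and have kernel norm at most $R$, where $R\ge1$. Then*
$$\sup_{t\ge T,\ N\ge N_0}\mathbb P\big[J^N_t>\mathcal E(u)+\epsilon\big]\le\delta\qquad\text{for some}\quad T,N_0\le C\Big(\frac{bqR}{\epsilon\delta}\Big)^{C}.$$
*The constant $C$ depends only on $p$.*

Both theorems follow from an estimate that is independent of the architecture. Let $\psi:\mathbb R^P\to V$ be any $C^2$ map, trained by (1.4) with $J=\mathcal E\circ\psi$. Let $\Phi:\mathbb R^P\to V$ be linear. Suppose that for some level $e_*$, some $\gamma\in(0,1]$ and some unit vector $v$,
$$\|\Phi\|_{HS}\le1,\qquad e_*\|\Phi v\|^2-\|\Phi v\|_V^2\ge\gamma.\tag{2.2}$$
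Given $\Lambda\ge1$ and $S\ge8\Lambda/\gamma$, set
$$\eta=10^{-9}\gamma^6\Lambda^{-5},\qquad r=25\Lambda^2S,\qquad T=Sr^2/2.\tag{2.3}$$
Call $\theta_0$ *regular* if the following hold.

- **(R1)** $\psi(\theta_0)\ne0$, $J(\theta_0)\le\Lambda$ and $\|\psi(\theta_0)\|_V\le\Lambda$.
- **(R2)** $\|D\psi(\theta_0)-\Phi\|\le\eta/2$.
- **(R3)** $\|D^2\psi\|\le\eta/r^2$ on the closed ball of radius $r$ about $\theta_0$.

**Theorem 2.6.** *Let Assumption 2.1 and (2.2) hold. Let $\theta_0$ be Gaussian with arbitrary mean and covariance $\sigma^2I$, where $0<\sigma\le1$. Then*
$$\mathbb P\big[\theta_0\text{ is regular and }J_T>e_*\big]\le\Big(\frac{4r}{\sigma\eta}\Big)^{2\Lambda/\eta}e^{-\gamma S/4}.\tag{2.4}$$

The bound does not involve $P$. Its prefactor grows only polynomially in $S$.

Finally, we consider sampled gradients. Let $\mathcal H$ be a closed subspace of some $L^2(\Omega)$. Given $\theta$, draw $x,x'$ independently from the density $\psi^2/\|\psi\|^2$, where $\psi=\psi^N(\theta)$, and form
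$$Y(\theta)=\Big(\frac{H\psi}{\psi}(x)-\frac{H\psi}{\psi}(x')\Big)\Big(\frac{\nabla_\theta\psi}{\psi}(x)-\frac{\nabla_\theta\psi}{\psi}(x')\Big).$$
Variational Monte Carlo starts from $\theta^{(0)}=\theta_0$ and iterates $\theta^{(m+1)}=\theta^{(m)}-\alpha Y(\theta^{(m)})$, with fresh samples at each step.

**Theorem 2.7.** *In the setting of Theorem 2.4, suppose that $\varphi$ is continuous into the domain of $H$ with its graph norm. Suppose also that every nonzero $\psi^N(\theta)$ is nonzero almost everywhere. Then for each $N\ge N_0$ and all sufficiently small $\alpha>0$,*
$$\mathbb P\Big[\min_{m\le T/\alpha}J(\theta^{(m)})\le E_0+2\epsilon\Big]\ge1-2\delta .$$

**Remark 2.8.** The exponents in Theorem 2.5 are large and have not been optimized. The constants $b$ and $R$ may grow exponentially, or faster, with the number of particles. The theorem therefore does not make hard many-body problems tractable. It bounds the cost of optimization by a polynomial in the cost of representing a good state.

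## 3 Examples

### 3.1 Atoms and molecules

For $n$ electrons and nuclei of charges $Z_a$ at positions $X_a$, take
$$H=-\frac12\sum_j\Delta_{x_j}-\sum_{j,a}\frac{Z_a}{|x_j-X_a|}+\sum_{j<k}\frac1{|x_j-x_k|}+\text{const}.$$
It acts on the functions in $L^2(\mathbb R^{3n})$ that are antisymmetric within each spin group. By Kato's theorem [23], it is self-adjoint and bounded below on $W^{2,2}\cap\mathcal H$. Its form domain is $W^{1,2}\cap\mathcal H$, with an equivalent norm.

Let $\chi(x)=\exp(-\sqrt{1+|x|^2})$ and use the orbitals $\chi(x)\tanh(w_k\cdot x+\beta_k)$, $k\le n$. Let $\omega=(w_k,\beta_k)_{k\le n}$. Define $\varphi(\omega)$ as a fixed normalizing constant times the product of the spin-up and spin-down Slater determinants.

Each parameter derivative of an orbital is bounded in $L^2$, and is bounded by $C(1+|w_k|)$ in $W^{1,2}$. Hence Assumption 2.2 holds with $p=1$.

To check Assumption 2.3, let a bounded functional $\ell$ on $W^{1,2}(\mathbb R^3)$ vanish on all orbitals. Differentiate in $w$ at $w=0$. No derivative of $\tanh$ is identically zero, so $\ell$ vanishes on $\chi$ times every polynomial.

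The function $\xi\mapsto\ell(\chi e^{i\xi\cdot x})$ is holomorphic for $|\operatorname{Im}\xi|<1$ and has zero Taylor series at the origin. It is therefore zero. Fourier inversion gives $\ell(\chi g)=0$ for all $g\in C_c^\infty$, so $\ell=0$.

Thus the orbitals have dense span in $W^{1,2}(\mathbb R^3)$, and their tensor products have dense span in $W^{1,2}(\mathbb R^{3n})$. Antisymmetrization is a bounded projection, which gives Assumption 2.3.

The units are real-analytic in $x$ and depend continuously on $\omega$ in $W^{2,2}$. Theorems 2.4, 2.5 and 2.7 therefore all apply. The initial energy may lie inside the essential spectrum.

### 3.2 Spin systems

Let $\mathcal H$ consist of the real functions on $\{\pm1\}^n$, and let $\varphi$ be a multiple of $\tanh(w\cdot x+\beta)$. The differentiation argument above shows that the units span $\mathcal H$. Theorems 2.4 and 2.5 apply to every real symmetric Hamiltonian, whatever the sign structure of its ground state.

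### 3.3 Generalized eigenvalue problems

Consider gradient flow on $\theta^\top A\theta/\theta^\top B\theta$, with $A$ symmetric and $B$ positive definite. After a shift and a rescaling, $A\succeq B$ and $\operatorname{tr}A\le1$. Take $\mathcal H=\mathbb R^P$ with inner product given by $B$, and put $H=B^{-1}A$ and $\psi(\theta)=\Phi\theta=\theta$.

Conditions (R2) and (R3) hold trivially. If $v$ is a unit eigenvector for $E_0$, then (2.2) holds with $e_*=E_0+\epsilon$ and $\gamma=\epsilon\,v^\top Bv$.

For a standard Gaussian start, consider the event that (R1) holds but accuracy $\epsilon$ has not been reached. By Theorem 2.6, its probability is at most $\delta$ after a time polynomial in $\Lambda$, $1/\gamma$ and $\log(1/\delta)$.

## 4 A Priori Bounds

Sections 4–6 use the setting of Theorem 2.6. For $u\in V$ and $w\in\mathcal H$ we have
$$\langle u,H^{-1}w\rangle_V=\langle u,w\rangle,\qquad \|H^{-1}w\|_V\le\|w\|.$$
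The solution of (1.2) is $\hat\psi=\psi-\mathcal E(\psi)H^{-1}\psi$.

**Lemma 4.1.** *If $\psi=\psi(\theta)\neq0$, then*
$$\langle\psi,\hat\psi\rangle_V=0,\qquad\|\hat\psi\|_V\le\mathcal E(\psi)\|\psi\|,\qquad\nabla J(\theta)=\frac{2D\psi(\theta)^*\hat\psi}{\|\psi\|^2}.$$

*Proof.* Write $E=\mathcal E(\psi)$. For $u\in V$,
$$\langle u,\hat\psi\rangle_V=\langle u,\psi\rangle_V-E\langle u,\psi\rangle.\tag{4.1}$$
Taking $u=\psi$ gives the first claim, and the quotient rule gives the third. For the second,
$$\|\hat\psi\|_V^2=-E\|\psi\|^2+E^2\langle\psi,H^{-1}\psi\rangle\le E^2\|\psi\|^2.\qquad∎$$

We change time by $dt=\frac12\|\psi\|^2ds$ and denote $d/ds$ by a prime. Writing $E(s)$ for the energy, the flow becomes
$$\theta'=-D\psi^*\hat\psi,\qquad E'=-2g^2,\qquad g=|D\psi^*\hat\psi|/\|\psi\|.\tag{4.2}$$

**Lemma 4.2.** *Let $\theta_0$ be regular. On the ball in (R3), $\|D\psi-\Phi\|\le\eta$ and $\|D\psi\|\le2$. The solution of (4.2) exists on $[0,S]$ and satisfies*
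$$|\theta-\theta_0|\le12\Lambda^2S,\qquad 0<\|\psi\|\le r,\qquad g\le2\Lambda .$$
*Moreover, $J_T\le E(S)$.*

*Proof.* The Jacobian bounds follow from (R2) and (R3). While the solution is in the ball, $E\le\Lambda$. Lemma 4.1 then gives $g\le2\Lambda$ and $\|\psi'\|\le4\Lambda\|\psi\|$. In particular, $\|\psi\|\ge e^{-4\Lambda s}\|\psi(\theta_0)\|$.

Put $x=\theta-\theta_0$. Taylor's formula at $\theta$ gives
$$\|D\psi(\theta)x-\psi(\theta)\|_V\le\|\psi(\theta_0)\|_V+\eta/2\le2\Lambda .$$
Since $\psi$ is $V$-orthogonal to $\hat\psi$,
$$(|x|^2)'=-2\langle D\psi\,x-\psi,\hat\psi\rangle_V\le4\Lambda^2\|\psi\|\le4\Lambda^2(\Lambda+2|x|).$$
The running maximum $\bar x$ of $|x|$ therefore obeys $\bar x^2\le4\Lambda^2S(\Lambda+2\bar x)$. Considering $\bar x<\Lambda$ and $\bar x\ge\Lambda$ separately gives $\bar x\le12\Lambda^2S<r$.

The solution thus stays in a compact subset of the open ball on which $\psi\ne0$, and it exists up to time $S$. Also $\|\psi\|\le\Lambda+24\Lambda^2S\le r$. Hence $s=S$ corresponds to a time $t\le Sr^2/2=T$. ∎

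## 5 Spectral Properties and Pairs of Trajectories

Define the symmetric matrices
$$A=\Phi^*\Phi,\qquad B=\Phi^*H^{-1}\Phi,\qquad M(e)=eB-A .$$
Then $y^\top By=\|\Phi y\|^2$, $0\preceq B\preceq A$ and $\operatorname{tr}A\le1$. For $e\in[1,\Lambda]$ we have $\|M(e)\|\le\Lambda$. By (2.2), the top eigenvalue of $M(e)$ is at least $\gamma$ when $e\ge e_*$.

We use the constants
$$K=\frac{8\Lambda}\gamma,\qquad\kappa=\frac\gamma{4\Lambda},\qquad h=\frac\gamma{16K}.$$
The choice of $\eta$ in (2.3) ensures
$$\eta\le\frac{\kappa h^2}{1280K\Lambda}.\tag{5.1}$$
In particular, $4\eta\le h$, $17\eta\le1$ and $34\Lambda\eta/h\le\kappa/2$.

### 5.1 The difference of two trajectories

Let $\theta^\pm$ solve (4.2) from regular initial points at distance at most $\Lambda^2S$ from each other. Put
$$\Delta=\theta^+-\theta^-,\qquad\bar E=\tfrac12(E^++E^-),\qquad G=\Big(\tfrac12\big((g^+)^2+(g^-)^2\big)\Big)^{1/2}.$$
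By Lemma 4.2, both trajectories stay in the ball of radius $r$ about $\theta^+(0)$, and
$$|\Delta|\le r,\qquad G\le2\Lambda,\qquad\bar E'=-2G^2.$$

The constant $2$ in the first term of the next estimate is essential.

**Lemma 5.1.** *At any time when $|E^+-E^-|\le2\eta$, every $y\in\mathbb R^P$ satisfies*
$$\big|y\cdot(\Delta'-M(\bar E)\Delta)\big|\le2G\|\Phi y\|\,|\Delta|+17\Lambda\eta|y|\,|\Delta|.$$

*Proof.* Let $d=\psi^+-\psi^-$. Integrating the Jacobian along the segment between $\theta^-$ and $\theta^+$ gives
$$\|d-\Phi\Delta\|_V\le\eta|\Delta|,\qquad\|d\|_V\le2|\Delta|,\qquad\|d-D\psi(\theta^\pm)\Delta\|_V\le2\eta|\Delta|.$$
Consequently,
$$|\langle d,\hat\psi^\pm\rangle_V|\le|\Delta|\,\|\psi^\pm\|(g^\pm+2\Lambda\eta).$$
Equation (4.1) and the orthogonality in Lemma 4.1 give the exact identity
$$(E^+-E^-)\langle\psi^+,\psi^-\rangle=\langle d,\hat\psi^++\hat\psi^-\rangle_V .$$

Define $m>0$ by $m^2=\frac12(\|\psi^+\|^2+\|\psi^-\|^2)$. By Cauchy–Schwarz, the right side of the identity is at most $2m|\Delta|(G+2\Lambda\eta)$ in absolute value. Also
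$$m^2=\langle\psi^+,\psi^-\rangle+\tfrac12\|d\|^2,\qquad \tfrac12\|d\|^2\le2m|\Delta|,$$
where the inequality uses $\|d\|\le2m$. Since $|E^+-E^-|\le 2\eta$, we obtain
$$|E^+-E^-|\,m\le(2G+8\Lambda\eta)|\Delta|.$$
The vector $w=\frac12(E^+-E^-)(\psi^++\psi^-)$ therefore satisfies
$$\|w\|\le(2G+8\Lambda\eta)|\Delta|\le5\Lambda|\Delta|.\tag{5.2}$$

Next,
$$\hat\psi^+-\hat\psi^-=(I-\bar EH^{-1})d-H^{-1}w.$$
The operator $I-\bar EH^{-1}$ has norm at most $\Lambda$ on $V$, so $\|\hat\psi^+-\hat\psi^-\|_V\le7\Lambda|\Delta|$. Subtracting the two copies of (4.2) gives
$$\begin{aligned}\Delta'={}&M(\bar E)\Delta+\Phi^*H^{-1}w-\Phi^*(I-\bar EH^{-1})(d-\Phi\Delta)\\&-(D\psi(\theta^+)-\Phi)^*(\hat\psi^+-\hat\psi^-)-(D\psi(\theta^+)-D\psi(\theta^-))^*\hat\psi^- .\end{aligned}$$
The last three terms have norms at most $\Lambda\eta|\Delta|$, $7\Lambda\eta|\Delta|$ and $(\eta/r^2)|\Delta|\Lambda r\le\Lambda\eta|\Delta|$, respectively. Finally, $y\cdot\Phi^*H^{-1}w=\langle\Phi y,w\rangle$. The claim follows from (5.2) and $\|\Phi y\|\le|y|$. ∎

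### 5.2 Itineraries and spectral thresholds

Call a regular initial point *slow* if $E(S)>e_*$. We group the slow points according to a coarse record of their energy.

Let $n=\lceil8\Lambda^2S/\eta\rceil$ and $s_j=jS/n$. For $0\le j<n$, let $e_j$ be the smallest element of $\{\Lambda,\Lambda-\eta,\Lambda-2\eta,\dots\}$ that is at least $E(s_j)$. The nonincreasing sequence $(e_j)$ is the *itinerary* of the initial point. Since $|E'|\le8\Lambda^2$,
$$e_j-2\eta\le E(s)\le e_j\quad\text{on }[s_j,s_{j+1}],\qquad0\le e_{j-1}-e_j\le2\eta.\tag{5.3}$$

An itinerary is determined by how often it takes each of at most $\Lambda/\eta$ values. The number of itineraries is therefore at most
$$(n+1)^{\Lambda/\eta}\le(r/\eta)^{\Lambda/\eta}.\tag{5.4}$$

Fix the itinerary of some slow point, and set
$$W(e)=M(e)-\big(\gamma/4+\kappa(\Lambda-e)\big)I.$$
Then $0\preceq dW/de=B+\kappa I\preceq2I$. Since $e_j>e_*$, the top eigenvalue of each $W(e_j)$ is at least $\gamma/2$.

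Put $\nu_{-1}=0$. Let $\nu_j$ be the smallest number that is at least $\nu_{j-1}$ and lies at distance at least $2h$ from the spectrum of $W(e_j)$. Define $Z_j=W(e_j)-\nu_jI$, and let $k_j$ be its number of positive eigenvalues.

**Lemma 5.2.** *We have $\nu_{n-1}\le\gamma/4$ and $K\ge k_0\ge\dots\ge k_{n-1}\ge1$.*

*Proof.* Let $\lambda_1(e)\ge\lambda_2(e)\ge\cdots$ be the eigenvalues of $W(e)$. Each is nondecreasing in $e$.

Suppose $\lambda_i(e)>-2h$ for some $e\le\Lambda$. Since $2h\le\gamma/8$, the $i$-th eigenvalue of $M(\Lambda)$ exceeds $\gamma/8$. As $M(\Lambda)\preceq\Lambda B$ and $\operatorname{tr}B\le1$, this forces $i\le K$. In particular, $k_0\le K$.

For $\nu\in[0,\nu_{n-1})$, let $j(\nu)$ be the index $j$ with $\nu\in[\nu_{j-1},\nu_j)$. By the minimality of $\nu_j$, some $i$ satisfies $|\nu-\lambda_i(e_{j(\nu)})|<2h$, and necessarily $i\le K$.

For fixed $i$, the function $\nu\mapsto\lambda_i(e_{j(\nu)})$ is nonincreasing. The values of $\nu$ associated with this $i$ therefore form a set of diameter at most $4h$. Hence $\nu_{n-1}\le4hK=\gamma/4$.

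It follows that every $Z_j$ has a positive eigenvalue. Finally, $Z_j\preceq Z_{j-1}$, so $k_j\le k_{j-1}$. ∎

Let $U$ be the positive spectral subspace of $Z_0$. For $j\ge1$, let $\Pi_j$ be the spectral projection of $W(e_j)$ onto the interval $(\nu_{j-1},\nu_j)$.

The matrix $\tilde Z_j=W(e_j)-\nu_{j-1}I$ is within $4\eta\le h$ of $Z_{j-1}$. It therefore has $k_{j-1}$ positive eigenvalues, and $\|\tilde Z_j^{-1}\|\le1/h$. Thus $\Pi_j$ has rank $k_{j-1}-k_j$, and
$$\dim U=k_0,\qquad\sum_j\operatorname{rank}\Pi_j\le k_0-1.\tag{5.5}$$
All these objects depend only on $\Phi$ and the itinerary.

### 5.3 An increasing quadratic form

**Lemma 5.3.** *Let $\theta^\pm(0)$ be slow points with the fixed itinerary. Suppose that $\Delta(0)\in U$ and $|\Delta(0)|\le\Lambda^2S$. Then*
$$|\Delta(0)|^2\le\frac1{K\eta}\Big(r^2e^{-\gamma S/2}+\sum_{j=1}^{n-1}|\Pi_j\Delta(s_j)|^2\Big).$$

*Proof.* For $s\in[s_j,s_{j+1})$, and for $s=S$ when $j=n-1$, define
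$$Z(s)=W(\bar E(s))-\nu_jI=M(\bar E(s))-\mu(s)I.$$
By Lemma 5.2, $\gamma/4\le\mu\le3\gamma/4$. By (5.3), $\|Z(s)-Z_j\|\le4\eta\le h$. Hence $Z(s)$ has $k_j$ positive eigenvalues and $\|Z(s)^{-1}\|\le1/h$. The same holds for its left limit at $s_{j+1}$.

Set
$$X(s)=e^{-\int_0^s\mu}\Delta(s),\qquad Q=X^\top Z^{-1}X,\qquad\mathcal I=\int_0^S|X|^2ds .$$
Lemma 5.1 applies at all times, by (5.3). For every $y$ it gives
$$|y\cdot(X'-ZX)|\le2G\|\Phi y\|\,|X|+17\Lambda\eta|y|\,|X|.\tag{5.6}$$
In particular, $|X'|\le7\Lambda|X|$. So $|X|^2$ changes by at most a factor $e$ over an interval of length $1/(14\Lambda)$, and
$$\max_{[0,S]}|X|^2\le40\Lambda\,\mathcal I.\tag{5.7}$$

*Between grid times.* Here $Z'=-2G^2(B+\kappa I)$. Put $y=Z^{-1}X$ and $z=G\|\Phi y\|$. Using (5.6) and $\|\Phi y\|\le|y|\le|X|/h$,
$$\begin{aligned}Q'&=2y\cdot X'-y^\top Z'y\\&\ge2|X|^2-4z|X|+2(1+\kappa)z^2-\frac{34\Lambda\eta}h|X|^2\\&\ge\Big(\frac{2\kappa}{1+\kappa}-\frac{34\Lambda\eta}h\Big)|X|^2\ \ge\ \frac\kappa2|X|^2 .\end{aligned}\tag{5.8}$$
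The third line comes from minimizing over $z$.

*At grid times.* At $s_j$, the vector $X$ is continuous and $Z$ decreases by $(\nu_j-\nu_{j-1})I$. If $k_j=k_{j-1}$, no eigenvalue changes sign. Since $\lambda\mapsto1/\lambda$ decreases on each half-line, the jump of $Q$ is nonnegative.

Suppose instead that $k_j<k_{j-1}$, which happens at most $K-1$ times. In an eigenbasis of $W(e_j)$, the same observation gives
$$Z_j^{-1}-\tilde Z_j^{-1}\succeq-\frac2h\Pi_j .$$
The matrices $Z(s_j)$ and $Z(s_j-)$ are within $4\eta$ of $Z_j$ and $\tilde Z_j$, respectively. The corresponding inverses differ by at most $4\eta/h^2$. Therefore
$$Q(s_j)-Q(s_j-)\ge-\frac2h|\Pi_jX(s_j)|^2-\frac{8\eta}{h^2}|X(s_j)|^2.\tag{5.9}$$

*At the endpoints.* Since $X(0)\in U$, we have $X(0)^\top Z_0^{-1}X(0)\ge0$. Hence $Q(0)\ge-4\eta h^{-2}|X(0)|^2$. Also $Q(S)\le|X(S)|^2/h$.

Integrate (5.8), add the jumps (5.9) and use (5.7). This gives
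$$\Big(\frac\kappa2-\frac{320K\Lambda\eta}{h^2}\Big)\mathcal I\le\frac2h\Big(|X(S)|^2+\sum_j|\Pi_jX(s_j)|^2\Big).$$
By (5.1), the coefficient on the left is at least $\kappa/4$. Applying (5.7) once more,
$$|\Delta(0)|^2\le\frac{320\Lambda}{\kappa h}\Big(|X(S)|^2+\sum_j|\Pi_jX(s_j)|^2\Big).$$
The prefactor is at most $1/(K\eta)$ by (5.1). Since $\mu\ge\gamma/4$, we have $|X(S)|\le re^{-\gamma S/4}$ and $|\Pi_jX|\le|\Pi_j\Delta|$. ∎

## 6 Proof of Theorem 2.6

By Lemma 4.2, it suffices to bound the probability that $\theta_0$ is slow. Put $\zeta=e^{-\gamma S/4}$. Fix an itinerary, and let $\mathcal S$ be the Borel set of slow points that have it.

Condition on the component of $\theta_0$ orthogonal to $U$. The remaining component is Gaussian with covariance $\sigma^2I$ on a $k_0$-dimensional affine space. Tile this space by cubes of side $\sigma$, with the mean as a vertex. Two points in one cube are at distance at most $\sqrt K\le\Lambda^2S$. Lemma 5.3 therefore applies to any two points of $\mathcal S$ in one cube.

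Choose orthonormal bases for the ranges of the $\Pi_j$. By (5.5), the vectors $\Pi_j\theta(s_j)$ have at most $k_0-1$ coordinates in total. As $\theta_0$ ranges over the points of $\mathcal S$ in one cube, each coordinate stays in an interval of length $r$, because $|\Delta|\le r$.

Divide each such interval into at most $2/\zeta$ pieces of length at most $\zeta r$. This partitions the points of $\mathcal S$ in the cube into at most $(2/\zeta)^{k_0-1}$ sets. By Lemma 5.3, each set has diameter at most $\zeta r/\sqrt\eta$. The $k_0$-dimensional volume of $\mathcal S$ in the cube is thus at most
$$\Big(\frac2\zeta\Big)^{k_0-1}\Big(\frac{\zeta r}{\sqrt\eta}\Big)^{k_0}\le\zeta\Big(\frac{2r}\eta\Big)^{k_0}.$$

In one dimension, the suprema of the Gaussian density over the cells sum to at most
$$\frac2\sigma\Big(\frac1{\sqrt{2\pi}}+\frac12\Big)\le\frac2\sigma .$$
Over the cubes they sum to at most $(2/\sigma)^{k_0}$. Removing the conditioning gives
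$$\mathbb P[\theta_0\in\mathcal S]\le\zeta\Big(\frac{4r}{\sigma\eta}\Big)^{K}.$$
Sum over itineraries using (5.4). Since $K\le\Lambda/\eta$, this proves (2.4). ∎

## 7 Global Convergence of the Finite Network

### 7.1 Proof of Theorem 2.5

Assumption 2.2 gives $\|D^jf(\vartheta)\|\le2b(1+|\vartheta|)^{p+1}$ for $j=1,2$. Let $\vartheta,\tilde\vartheta$ be independent standard Gaussians. By Gaussian moment bounds and the mean value inequality, there is $L$ with $1\le L\le C_pb(1+q)^{(p+2)/2}$ such that
$$\mathbb E\|Df(\vartheta)\|_{HS}^4\le L^4,\qquad\mathbb E\big\|Df\big(\sqrt{1-\sigma^2}\,\vartheta+\sigma\tilde\vartheta\big)-Df(\vartheta)\big\|^2\le L^2\sigma^2\tag{7.1}$$
for all $\sigma\in[0,1]$. Since $\varphi=\partial_cf$, we also have $\mathbb E\|\varphi\|_V^4\le L^4$. By (2.1), $1\le\mathcal E(u)\le L^2R^2$.

Choose
$$\delta_0=\frac\delta{10},\qquad e_*=\mathcal E(u)+\epsilon,\qquad\gamma=\frac{\delta_0^2\epsilon}{2L^2R^2},\qquad\Lambda=\frac{6L^2}{\delta_0^3}.$$
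Define $\eta$ by (2.3), and set $\sigma=\eta/2$ and $S=\eta^{-2}$. Then define $r$ and $T$ by (2.3). None of these numbers depends on $N$.

Work with $\psi=\varrho\psi^N$, where $\varrho=\sqrt{\delta_0}/L$. This leaves $J$ and its gradient flow unchanged. Realize the initialization as
$$\theta_0=\sqrt{1-\sigma^2}\,\bar\theta+\sigma\xi,$$
where $\bar\theta$ and $\xi$ are independent standard Gaussians. Put $\Phi=D\psi(\bar\theta)$. Given $\bar\theta$, the operator $\Phi$ is fixed and $\theta_0$ has covariance $\sigma^2I$.

*Step 1: condition (2.2).* We have $\mathbb E\|\Phi\|_{HS}^2\le\delta_0$. So $\|\Phi\|_{HS}\le1$ outside an event of probability $\delta_0$.

With $a$ as in (2.1), define
$$v^i=N^{-1/2}a(\bar\theta^i)\,\mathbf 1\{\|Df(\bar\theta^i)\|\le LN^{1/4}\},\qquad u_N=\Phi v/\varrho .$$
Then $|v|^2\le R^2/\delta_0$ outside an event of probability $\delta_0$.

The vector $u_N$ is an average of $N$ independent terms. By Cauchy–Schwarz and (7.1), its mean is within $LRN^{-1/4}$ of $u$ in $V$. By the truncation, its standard deviation in $V$ is also at most $LRN^{-1/4}$.

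Set $\iota=\epsilon/(14L^2R^2)$ and require $N\ge(2LR/(\delta_0\iota))^4$. Then $\|u_N-u\|_V\le\iota$ outside an event of probability $\delta_0$. In that case
$$e_*\|u_N\|^2-\|u_N\|_V^2\ge e_*(1-2\iota)-\mathcal E(u)(1+3\iota)\ge\epsilon-7\iota\,\mathcal E(u)\ge\epsilon/2 .$$
Thus (2.2) holds for the unit vector $v/|v|$. The exceptional event depends only on $\bar\theta$ and has probability at most $3\delta_0$.

*Step 2: condition (R1).* The outer weights are independent and centered, so $\mathbb E\|\psi(\theta_0)\|_V^2\le\delta_0$. Hence $\|\psi(\theta_0)\|_V\le1$ outside an event of probability $\delta_0$.

Require $N\ge4L^4/\delta_0$. Chebyshev's inequality then gives $\frac1N\sum_i\|\varphi(\omega_0^i)\|^2\ge\frac12$ outside an event of probability $\delta_0$.

Given the inner weights, $F=\|\psi(\theta_0)\|^2$ is a nonnegative quadratic form in standard Gaussians. Let $\tau$ be its trace, so that $\tau\ge\varrho^2/2$ on the event just described. Diagonalizing gives $\mathbb Ee^{-\lambda F}\le(1+2\lambda\tau)^{-1/2}$ for $\lambda>0$. Markov's inequality with $\lambda=1/(2x\tau)$ yields
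$$\mathbb P[F\le x\tau]\le\sqrt{ex}.$$
Take $x=\delta_0^2/3$. Outside a further event of probability $\delta_0$, we have $F\ge1/\Lambda$. So (R1) fails with probability at most $3\delta_0$.

*Step 3: conditions (R2) and (R3).* By (7.1), $\mathbb E\|D\psi(\theta_0)-\Phi\|^2\le\delta_0\sigma^2$. So (R2) fails with probability at most $\delta_0$.

Distinct units have no mixed derivatives, and therefore
$$\|D^2\psi(\theta)\|\le N^{-1/2}\max_i\|D^2f(\theta^i)\|.$$
By Gaussian concentration, $\max_i|\theta^i_0|\le\sqrt{1+q}+\sqrt{2\log(N/\delta_0)}$ outside an event of probability $\delta_0$. Condition (R3) then holds provided that
$$2b\Big(1+r+\sqrt{1+q}+\sqrt{2\log(N/\delta_0)}\Big)^{p+1}\le\frac{\eta\sqrt N}{r^2}.$$

*Step 4: conclusion.* Our choices give $4r/(\sigma\eta)=200\Lambda^2\eta^{-4}\le\eta^{-5}$ and $1/\delta_0\le1/\eta$. Hence
$$\frac{2\Lambda}\eta\log\frac{4r}{\sigma\eta}+\log\frac1{\delta_0}\le\frac{11\Lambda}\eta\log\frac1\eta\le22\Lambda\eta^{-3/2}\le\frac{\gamma S}4 .$$
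The right side of (2.4) is thus at most $\delta_0$. Apply Theorem 2.6 conditionally on $\bar\theta$, and add the exceptional events of Steps 1–3. This gives
$$\mathbb P[J_T^N>e_*]\le9\delta_0\le\delta .$$
By monotonicity, the same bound holds for every $t\ge T$.

The numbers $1/\gamma$, $\Lambda$, $1/\eta$, $S$, $r$ and $T$ are polynomial in $bqR/(\epsilon\delta)$. The three requirements on $N$ therefore hold beyond a polynomial threshold $N_0$. ∎

### 7.2 Proof of Theorem 2.4

Suppose that $w\in V$ is $V$-orthogonal to every vector of the form (2.1). Taking $a(\vartheta)=(\langle w,\varphi(\omega)\rangle_V,0)$ gives $\mathbb E\langle w,\varphi(\omega)\rangle_V^2=0$. By continuity, $w$ is orthogonal to every unit. Assumption 2.3 then gives $w=0$.

The vectors of finite kernel norm are therefore dense in $V$. The energy is continuous on $V\setminus\{0\}$ and has infimum $E_0$. Hence some normalized $u$ of finite kernel norm has $\mathcal E(u)\le E_0+\epsilon/2$. Apply Theorem 2.5 with accuracy $\epsilon/2$. ∎

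### 7.3 Proof of Theorem 2.7

Fix $N\ge N_0$ and an initial point for which $J_T^N\le E_0+\epsilon$. The flow has energy below $E_0+3\epsilon/2$ at some time $\tau\le T$ in its interval of existence. Let $\Theta$ be a compact neighborhood of the path up to time $\tau$, chosen so that $\psi^N\ne0$ on $\Theta$. Then $\nabla J$ is bounded and Lipschitz on $\Theta$.

The pair $(x,x')$ has density $\rho_\theta=\psi^2\otimes\psi^2/\|\psi\|^4$, which is positive almost everywhere. Expanding the product that defines $Y$ gives $\mathbb EY(\theta)=\nabla J(\theta)$. Moreover,
$$|Y(\theta)|\rho_\theta=\frac{|H\psi\otimes\psi-\psi\otimes H\psi|\;|\nabla_\theta\psi\otimes\psi-\psi\otimes\nabla_\theta\psi|}{\|\psi\|^4}.$$
Both this function and $\rho_\theta$ depend continuously on $\theta$ in $L^1(\Omega^2)$. Hence
$$\mathbb E(|Y(\theta)|-\lambda)_+=\int\big(|Y(\theta)|\rho_\theta-\lambda\rho_\theta\big)_+$$
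is continuous in $\theta$, and it decreases to zero as $\lambda\to\infty$. By Dini's theorem, its supremum $\beta(\lambda)$ over $\Theta$ tends to zero.

Consider the martingale $\alpha\sum_m\big(Y(\theta^{(m)})-\nabla J(\theta^{(m)})\big)$, stopped after $\lfloor\tau/\alpha\rfloor$ steps or on exit from $\Theta$. Split $Y$ into its radial truncation at $\lambda$ and a remainder. Apply Doob's $L^2$ inequality to the first part and the triangle inequality to the second. The expected maximal norm of the martingale is at most
$$2\lambda\sqrt{\alpha T}+2T\beta(\lambda).$$
Letting $\alpha\to0$ and then $\lambda\to\infty$ shows that this expectation tends to zero.

By the discrete Gronwall inequality, the stopped iterates converge in probability to the flow, uniformly in time. In particular, they remain in $\Theta$ up to time $\tau$ with probability tending to one. Hence $J(\theta^{(\lfloor\tau/\alpha\rfloor)})\le E_0+2\epsilon$ with conditional probability tending to one. Theorem 2.4 and dominated convergence over $\theta_0$ complete the proof. ∎

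## 8 Extensions

Theorem 2.6 applies to any model that satisfies (R1)–(R3). To use it for a deep network with linear readout, one must verify these conditions in the energy norm. It does not cover a fixed number of determinants, or an exponential, applied to the output of a wide network. The Jacobian of such a wave function changes by order one during training.

The polynomial bounds concern continuous-time gradient descent. Theorem 2.7 uses exact samples and does not quantify the step size. A quantitative version would need an analogue of Lemma 5.1 for two Monte Carlo runs whose sampling distributions differ.

A further question is the joint computation of several eigenfunctions. The scalar energy is then replaced by a matrix, and we do not know whether an inequality such as (5.8) survives.
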